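# LOCAL CONVERGENCE OF INEXACT NEWTON-LIKE METHODS IN COMPLEX BANACH SPACES UNDER A CENTER MAJORANT CONDITION ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local analysis of inexact Newton-like methods by Argyros and Hilout imposes two majorant conditions on the derivative, a center condition and a radial one. We determine how much of the convergence radius is lost if the spaces are complex and the radial condition is dropped. For every convex majorant more than 85% of the radius survives, and more than 90% for Newton's method. We find the best constants.

For majorants given by power series with nonnegative coefficients, we characterize the largest ball in which, in all complex Banach spaces, every step reduces the error. For Newton and inexact Newton methods this is the optimal convergence ball. We also list the majorants of this class for which nothing is lost. Smale's majorant is not among them: for Newton's method its constant $(5-\sqrt{17})/4=0.2192\ldots$ must be replaced by a number between $0.215$ and $0.218$.

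*Mathematics Subject Classification.* 65J15, 65H10, 30C80, 46G20.

*Key words and phrases.* Inexact Newton-like method, complex Banach space, center majorant condition, optimal radius of convergence.

## 1. INTRODUCTION

Let $\mathcal X$, $\mathcal Y$ be Banach spaces, and let $x^*$ be a solution of equation

$$F(x)=0. \tag{1.1}$$

Here $F$ is Fréchet-differentiable on the open ball $U(x^*,R)\subseteq\mathcal X$, $0<R\le\infty$, with values in $\mathcal Y$, and $F'(x^*)$ is invertible. We study the size of the ball from which $x^*$ can be approximated by the inexact Newton-like method (INLM):

$$x_{n+1}=x_n+s_n,\qquad \mathcal B(x_n)s_n=-F(x_n)+r_n\qquad(n\ge0). \tag{1.2}$$

We call a step *admissible* if $\mathcal B(x_n)$ is invertible,

$$\|\mathcal B(x_n)^{-1}F'(x_n)\|\le w_1,\qquad \|\mathcal B(x_n)^{-1}F'(x_n)-I\|\le w_2, \tag{1.3}$$

and, for some invertible preconditioner $\mathcal P_n$ and some $\theta_n\ge0$,

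$$\|\mathcal P_nr_n\|\le\theta_n\|\mathcal P_nF(x_n)\|,\qquad \theta_n\operatorname{cond}(\mathcal P_nF'(x_n))\le\theta. \tag{1.4}$$

We assume $q:=w_1\theta+w_2<1$. In view of the second bound in (1.3), we may also assume $|w_1-1|\le w_2$. Set

$$\beta=\frac{1-q}{w_1(1+\theta)}\in(0,1]. \tag{1.5}$$

The inexact Newton method has $w_1=1$, $w_2=0$. Newton's method also has $\theta=0$, so that $\beta=1$.

The local theory goes back to [5], and was developed under (1.3), (1.4) in [13], [4], [8]. Argyros and Hilout [2] take functions $f_0$, $f$ with continuous, convex, strictly increasing derivatives, where $f_0'\le f'$ and $f_0'(0)=f'(0)=-1$. Writing $t=\|x-x^*\|$, they require the *center condition*

$$\|F'(x^*)^{-1}[F'(x)-F'(x^*)]\|\le m(t):=f_0'(t)+1, \tag{1.6}$$

and the *radial condition*

$$\|F'(x^*)^{-1}[F'(x)-F'(x^*+u(x-x^*))]\|\le f'(t)-f'(ut)\qquad(0\le u\le1). \tag{1.7}$$

Put

$$L_t(a)=a(t)-\int_0^1a(ut)\,du,\qquad \rho_f=\sup\{t\in[0,R):\beta m(t)+L_t(f')<\beta\}. \tag{1.8}$$

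The radius obtained in [2] is $\rho_f$, cut off at the zero of $f'$ if that comes first. For $f=f_0$ it is the radius of [8], which we denote by $\rho$. For Newton's method, $\rho$ includes the classical value $2/(3K)$ of [15], [16] and the value $(5-\sqrt{17})/(4\gamma)$ of Smale's theory [3], [17] (see also [1], [7]).

All these majorant results use (1.7) or a stronger hypothesis, even for analytic operators. One can work with a center condition alone, as in the semilocal analysis of [10]. Over the reals this is expensive, since $2/(3K)$ drops to $2/(5K)$ (see Remark 3.4).

We ask what (1.7) is worth when the spaces are complex, and obtain the following answers.

1. Condition (1.6) alone gives a convergence radius $\sigma$, defined by a scalar extremal problem (Theorem 2.1).
2. If $m$ is a power series with nonnegative coefficients and $w_1=1+w_2$, then $\sigma$ is optimal in the class of all complex Banach spaces (Theorem 2.2).
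3. For all $f_0$, $f$ as above, $\sigma\ge c(\beta)\rho_f$. The constant $c(\beta)>0.85$ is explicit and best possible (Theorem 3.2).
4. For power series as in item 2, with $\rho<R$, we determine exactly when $\sigma=\rho$. If $R$ is finite, only monomials qualify (Theorem 3.3).

The Lipschitz and Smale–Wang cases and an example close the study.

The function-theoretic tools are classical: the Schwarz–Pick lemma and Harnack's inequality. Lemma 3.1 belongs to the theory of linear extremal problems for bounded functions [12]. It is close in spirit to Dieudonné's theorem [6] that a self-map $a$ of the unit disc with $a(0)=0$ has $|a'(z)|\le1$ for $|z|\le\sqrt2-1$. In one variable, with $x^*=0$, a Newton step reduces the error exactly when $\operatorname{Re}(zF'/F)>1/2$. The work on starlikeness of functions with bounded $F'-1$ in [11], [9] is therefore also related. To our knowledge, items 1–4 are new.

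## 2. LOCAL CONVERGENCE ANALYSIS OF (INLM)

A *majorant* is a continuous, convex, strictly increasing function $m$ on $[0,R)$ with $m(0)=0$. It is a *power series majorant* if $m(t)=\sum_{j\ge1}c_jt^j$ on $[0,R)$ with all $c_j\ge0$.

Given a majorant, let $\mathcal A$ be the set of scalar holomorphic functions $a$ on $\{|z|<R\}$ such that $|a(z)|\le m(|z|)$. Set

$$E(t)=\sup_{a\in\mathcal A}|L_t(a)|,\qquad \sigma=\sup\{t\in[0,R):\beta m(t)+E(t)<\beta\}. \tag{2.1}$$

The family $\mathcal A$ is compact by Montel's theorem, and equicontinuous on compact discs. Hence the supremum defining $E(t)$ is attained, and $E$ is continuous. Since $E(0)=0$, we have $\sigma>0$.

For $a\in\mathcal A$ the function $z\mapsto L_z(a)/z$ is holomorphic, and $\mathcal A$ is invariant under rotations of $z$. By the maximum principle,

$$E(t)/t\ \text{ is nondecreasing on }(0,R). \tag{2.2}$$

In particular, $\beta m+E$ is strictly increasing.

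Our convergence theorem is the following.

**Theorem 2.1.** *Let $\mathcal X$, $\mathcal Y$ be complex Banach spaces, and let $F:U(x^*,R)\to\mathcal Y$ be Fréchet-differentiable in the complex sense.*

*Assume that $F(x^*)=0$, that $F'(x^*)^{-1}\in\mathcal L(\mathcal Y,\mathcal X)$, and that (1.6) holds on $U(x^*,R)$ for a majorant $m$.*

*Then every sequence generated by admissible steps of (INLM) from $x_0\in U(x^*,\sigma)\setminus\{x^*\}$ remains in $U(x^*,\sigma)$ and converges to $x^*$. Moreover, with $t_n=\|x_n-x^*\|$ and $\delta(t)=E(t)/(1-m(t))$,*

$$t_{n+1}\le\Big(q+w_1(1+\theta)\,\delta(t_0)\,\frac{t_n}{t_0}\Big)t_n\le\alpha t_n, \tag{2.3}$$

*where $\alpha=q+w_1(1+\theta)\delta(t_0)<1$.*

*Proof.* Let $x=x^*+tv$, with $\|v\|=1$ and $0<t<\sigma$. By (2.1), $m(t)<1$ and $\delta(t)<\beta$. The Banach lemma shows that $F'(x)$ is invertible, and

$$\|F'(x)^{-1}F'(x^*)\|\le\frac1{1-m(t)}. \tag{2.4}$$

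The derivative of a complex differentiable operator is holomorphic [14]. Thus $A(z)=F'(x^*)^{-1}F'(x^*+zv)-I$ is holomorphic for $|z|<R$. We have

$$y:=F'(x^*)^{-1}[F'(x)(x-x^*)-F(x)]=t\int_0^1[A(t)-A(ut)]v\,du .$$

If $\varphi$ is a linear functional of norm one, then $a(z)=\varphi(A(z)v)$ belongs to $\mathcal A$, and $\varphi(y)=tL_t(a)$. Hence $\|y\|\le tE(t)$. By (2.4), the vector $N=x-x^*-F'(x)^{-1}F(x)$ satisfies $\|N\|\le\delta(t)t$.

We now argue as in [8], [2]. Consider an admissible step from $x$ to $x_+$ with residual $r$, and put $M=\mathcal B(x)^{-1}F'(x)$. By (1.4),

$$\|F'(x)^{-1}r\|\le\theta\|F'(x)^{-1}F(x)\|\le\theta(1+\delta(t))t .$$

The identity

$$x_+-x^*=(I-M)(x-x^*)+MN+MF'(x)^{-1}r$$

then gives

$$\|x_+-x^*\|\le\big(q+w_1(1+\theta)\delta(t)\big)t<t .$$

By (2.2), $\delta(t)/t$ is nondecreasing on $(0,\sigma)$, and (2.3) follows by induction. If some $x_n=x^*$, then $r_n=0$ and the sequence stays at $x^*$. $\square$

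The proof bounds the linearization error and the inverse separately, and the two bounds generally have different extremal functions. In three dimensions, however, one operator can attain both at every step.

**Theorem 2.2.** *Let $m$ be a power series majorant with $\sigma<R$, and let $\mathcal X=\mathcal Y=\mathbb C^3$ with the $\ell_1$ norm. There exist an operator $F$ satisfying the hypotheses of Theorem 2.1 and a point $x_0$ with $\|x_0-x^*\|=\sigma$ such that:*

*(a) some admissible step gives $\|x_1-x^*\|=\sigma$;*

*(b) if $w_1=1+w_2$, some sequence of admissible steps from $x_0$ is a cycle of length three.*

*If $\rho<R$, the same holds with $\rho$ in place of $\sigma$, for an operator that also satisfies (1.7) with $f=f_0$.*

*Proof.* Put $t=\sigma$. Since $m\in\mathcal A$, we have $E(t)\ge L_t(m)>0$. Multiplying an extremal function by a unimodular constant, we obtain $a\in\mathcal A$ with

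$$L_t(a)=\beta(1-m(t))>0. \tag{2.5}$$

Let $G$ be the primitive of $a$ with $G(0)=0$. Take $x^*=0$ and, with indices modulo 3, define

$$F_{k+1}(z)=z_{k+1}+G(z_k)-m(z_k)z_{k+1}. \tag{2.6}$$

Then $F(0)=0$ and $F'(0)=I$. Column $k$ of $F'(z)-I$ has the entry $a(z_k)-m'(z_k)z_{k+1}$ in row $k+1$, the entry $-m(z_{k-1})$ in row $k$, and zero in the remaining row. Since $m$ has nonnegative coefficients, the norm of this column is at most

$$m(|z_k|)+m'(|z_k|)|z_{k+1}|+m(|z_{k-1}|)\le m(|z_k|+|z_{k+1}|)+m(|z_{k-1}|)\le m(\|z\|). \tag{2.7}$$

This proves (1.6).

Let $\mathbf e_k$ denote the unit vectors, and let $x=t\mathbf e_k$. Then $F'(x)$ is invertible because $m(t)<1$, and

$$F(x)=t\mathbf e_k+G(t)\mathbf e_{k+1},\qquad F'(x)\mathbf e_k=\mathbf e_k+a(t)\mathbf e_{k+1},\qquad F'(x)\mathbf e_{k+1}=(1-m(t))\mathbf e_{k+1}.$$

Since $ta(t)-G(t)=tL_t(a)$, equation (2.5) gives

$$F'(x)^{-1}F(x)=t(\mathbf e_k-\beta\mathbf e_{k+1}).$$

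Choose the preconditioner $F'(x)^{-1}$, the forcing term $\theta$, and the residual $r=\theta(1+\beta)t\,F'(x)\mathbf e_{k+1}$. Then (1.4) holds. Put $\eta=\beta+\theta(1+\beta)$, so that $w_2+w_1\eta=1$ by (1.5). For $\mathcal B(x)=F'(x)M^{-1}$ the next iterate is

$$x_+=t\mathbf e_k-tM(\mathbf e_k-\eta\mathbf e_{k+1}). \tag{2.8}$$

(a) Set $\mu=(1+w_2-w_1)/2\in[0,1)$ and $\nu=(w_1+w_2-1)/2\ge0$. Take

$$Mz=(1-\mu)z-\nu(z_k-z_{k+1})\mathbf e_{k+2}.$$

This matrix is invertible, $\|M\|=1-\mu+\nu=w_1$, and $\|M-I\|=\mu+\nu=w_2$. By (2.8),

$$\|x_+\|=t\big(\mu+(1-\mu)\eta+\nu(1+\eta)\big)=t(w_2+w_1\eta)=t .$$

(b) Take instead $Mz=z-w_2(z_k-z_{k+1})\mathbf e_{k+1}$. Then $\|M-I\|=w_2<1$ and $\|M\|\le w_1$. By (2.8),

$$x_+=t\big(\eta+w_2(1+\eta)\big)\mathbf e_{k+1}=t\mathbf e_{k+1}.$$

Thus (INLM) cycles through $t\mathbf e_1,t\mathbf e_2,t\mathbf e_3$.

For the last assertion take $t=\rho$ and $a=m$, which again satisfy (2.5). Now $F'(z)-I=\sum_jc_jA_j(z)$, where $A_j$ is homogeneous of degree $j$. Estimate (2.7), applied to the $j$-th monomial, gives $\|A_j(z)\|\le\|z\|^j$. Hence

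$$\|F'(z)-F'(uz)\|\le\sum_jc_j(1-u^j)\|z\|^j=m(\|z\|)-m(u\|z\|),$$

which is (1.7) with $f=f_0$. $\square$

## 3. COMPARISON OF THE CONVERGENCE RADII

Let $\mathcal S$ be the set of holomorphic functions $h$ on the unit disc with $|h|\le1$. For $0\le\tau<1$ set

$$\lambda(\tau)=\max_{-1\le b\le1}\Big[\frac{b\tau}2+(1-b^2)\tau^2S(b\tau)\Big],\qquad S(y)=\frac1{1+y}-\int_0^1\frac{u^2\,du}{1+uy}. \tag{3.1}$$

With $\omega(z)=(1-z)/(1+z)$ and an integer $k\ge1$, set

$$J_k(\tau)=\int_0^1u^k\,\frac{\omega(u\tau)}{\omega(\tau)}\,du .$$

The quotient has logarithmic derivative $2/(1-\tau^2)-2u/(1-u^2\tau^2)$ with respect to $\tau$, which is positive for $u<1$. So $J_k$ increases strictly from $1/(k+1)$ to $\infty$ on $[0,1)$. Let $\tau_k$ be the root of $J_k(\tau)=1$. For $k=1$ this equation reads

$$\frac1{1+\tau}-\frac{\tau-\log(1+\tau)}{\tau^2}=\frac14,\qquad\text{and}\qquad\tau_1=0.6635\ldots$$

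**Lemma 3.1.** *Let $0<\tau<1$. Then:*

*(a) $\sup_{h\in\mathcal S}|L_\tau(zh)|=\lambda(\tau)$;*

*(b) $\sup_{h\in\mathcal S}|L_\tau(z^kh)|=L_\tau(z^k)$ if and only if $\tau\le\tau_k$;*

*(c) $\lambda(0.75)<0.386$, $\lambda(0.85)<0.5$, and $\lambda(0.9)<0.6$.*

*Proof.* For $-1\le b\le1$ let

$$h_b(z)=\frac{z+b}{1+bz}=b+\frac{(1-b^2)z}{1+bz}.$$

The bracket in (3.1) equals $L_\tau(zh_b)$.

(a) We may assume $h(\tau)=p\in[0,1]$. If $p=1$, then $h=h_1$. Otherwise, let $h_+$ and $h_-$ be the increasing and the decreasing real automorphism of the disc that send $\tau$ to $p$. By the Schwarz–Pick lemma, for $0\le s\le\tau$ the value $h(s)$ lies in the closed disc with diameter $[h_+(s),h_-(s)]$. It follows that

$$L_\tau(zh)=\tau\Big(p-\int_0^1u\,h(u\tau)\,du\Big)$$

lies in the closed disc with real diameter $[L_\tau(zh_-),L_\tau(zh_+)]$. Its modulus is therefore at most that of one of the two endpoints.

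Each of $h_+$, $-h_-$ is some $h_b$, so the supremum equals $\max_b|L_\tau(zh_b)|$. As $h_b$ is nondecreasing on $[0,1)$, we have $L_\tau(zh_b)\ge\tau h_b(\tau)/2\ge-\tau/2$, while $L_\tau(zh_1)=\tau/2$. Hence the absolute value can be omitted.

(b) For $h\in\mathcal S$ the function $P=1-\operatorname{Re}h$ is harmonic and nonnegative. The conformally invariant form of Harnack's inequality gives $P(u\tau)\le P(\tau)\,\omega(u\tau)/\omega(\tau)$. Therefore

$$L_\tau(z^k)-\operatorname{Re}L_\tau(z^kh)=\tau^k\Big(P(\tau)-\int_0^1u^kP(u\tau)\,du\Big)\ge\tau^kP(\tau)(1-J_k(\tau)).$$

Since $h$ may be multiplied by any unimodular constant, this proves the equality for $\tau\le\tau_k$.

Conversely, $(1-h_b)/(1-b)\to\omega$ locally uniformly as $b\uparrow1$. Hence

$$\frac{L_\tau(z^k)-L_\tau(z^kh_b)}{1-b}\longrightarrow\tau^k\omega(\tau)(1-J_k(\tau)),$$

and this limit is negative for $\tau>\tau_k$.

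(c) Jensen's inequality for the measure $3u^2\,du$ gives, for $y>-1$,

$$S(y)\le\frac1{1+y}-\frac4{12+9y}=\frac{8+5y}{(1+y)(12+9y)}. \tag{3.2}$$

For $y>-8/9$ the right side is at most $16/(24+27y)$, since the cross products differ by $9y^2$. Let $\tau<8/9$ and $v=8+9b\tau>0$. Then the bracket in (3.1) is at most

$$\frac1{243}\Big(148-\frac{5v}2-\frac{16(64-81\tau^2)}v\Big)\le\frac4{243}\Big(37-\sqrt{640-810\tau^2}\Big).$$

This equals $0.3855\ldots$ at $\tau=0.75$, and $0.4872\ldots$ at $\tau=0.85$.

By (3.2), the third bound follows if

$$(4-3b)(1+0.9b)(12+8.1b)-5.4(1-b^2)(8+4.5b)=4.8+15.3b+15.66b^2+2.43b^3$$

is positive on $[-1,1]$. There it is at least $4.8+15.3b+13.23b^2$, which has negative discriminant. $\square$

By (a), $\lambda$ is the function $E$ for $m(t)=t$ and $R=1$. So it is continuous and nondecreasing. Also $\lambda(0)=0$, and the choice $b=0$ gives $\lambda(\tau)\ge2\tau^2/3$. Hence the equation

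$$\beta c+\lambda(c)=\beta+\tfrac12 \tag{3.3}$$

has a unique root $c=c(\beta)$ in $(0,1)$.

**Theorem 3.2.** *For all $f_0$, $f$ as in Section 1,*

$$\sigma\ge c(\beta)\,\rho_f. \tag{3.4}$$

*Here $c(\beta)>0.85$ for every $\beta\in(0,1]$, and $c(1)>0.9$. For no $\beta$ can $c(\beta)$ be increased, even if $R=\infty$, $f=f_0$, and $m$ is a polynomial with nonnegative coefficients.*

*Proof.* Let $a\in\mathcal A$ and $0<s<R$. By the Schwarz lemma, $a(sz)=m(s)\,z\,h(z)$ with $h\in\mathcal S$. Lemma 3.1(a) then gives

$$E(t)\le m(s)\,\lambda(t/s)\qquad(0\le t<s<R). \tag{3.5}$$

Suppose $\beta m(s)+L_s(f')<\beta$. The function $g=f'+1$ is convex and vanishes at zero, so

$$L_s(f')=L_s(g)\ge g(s)/2\ge m(s)/2 .$$

With $c=c(\beta)$, the convexity of $m$, (3.5) and (3.3) yield

$$\beta m(cs)+E(cs)\le m(s)(\beta c+\lambda(c))=(\beta+\tfrac12)m(s)<\beta .$$

This proves (3.4). The numerical bounds follow from (3.3) and Lemma 3.1(c).

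For sharpness, fix $t\in(c,1)$ and put $K=\beta/(\beta+\frac12)$. By (3.3) and Lemma 3.1(a), some $h\in\mathcal S$ satisfies

$$K\big(\beta t+|L_t(zh)|\big)>\beta. \tag{3.6}$$

Replace $h$ by a Taylor polynomial of high degree of $(1-\varepsilon)h((1-\varepsilon)z)$, with $\varepsilon>0$ small. Then (3.6) persists and $|h|<1$ on the closed unit disc. Hence $|h|\le1$ on $\{|z|\le s^2\}$ for some $s>1$.

Take $R=\infty$ and

$$m_N(r)=Kr+(r/s)^N .$$

For $|z|\ge s^2$ we have $(|z|/s)^N\ge|z|^{N/2}$. So for large $N$ the bound $|Kzh(z)|\le m_N(|z|)$ holds on all of $\mathbb C$, and (3.6) gives $\sigma<t$.

On the other hand, $\beta m_N(r)+L_r(m_N)\to\beta r<\beta$ for each $r<1$. Thus $\liminf_N\rho\ge1$, and $\limsup_N\sigma/\rho\le t$. Finally, let $t\downarrow c$. $\square$

Solving (3.3) numerically gives $c(1)\approx0.909$, and $c(\beta)\approx0.860$ for $\beta$ near zero. We next decide when there is no loss at all.

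**Theorem 3.3.** *Let $m$ be a power series majorant with $\rho<R$. Then $\sigma\le\rho$. Equality holds if and only if, for some integer $k\ge1$ and some $K>0$, either*

*(i) $R<\infty$, $m(t)=Kt^k$, and $\rho\le\tau_kR$; or*

*(ii) $R=\infty$ and $m(t)=Kt^k+K't^{k+1}$ with $K'\ge0$.*

*Proof.* Put $t=\rho$, so that $\beta m(t)+L_t(m)=\beta$. Since $m\in\mathcal A$, we have $\sigma\le\rho$, with equality exactly when $E(t)=L_t(m)$. This equality fails whenever there is $a\in\mathcal A$, real on $[0,t]$, with

$$a(t)=m(t),\qquad a(r)<m(r)\quad(0<r<t). \tag{3.7}$$

The following four cases are exhaustive.

*First, suppose $c_j>0$ and $c_{j+d}>0$ for some $d\ge2$.* Let

$$a(z)=m(z)-\varepsilon z^j\big(z^d-dt^{d-1}z+(d-1)t^d\big).$$

The polynomial in parentheses vanishes at $t$ and is positive elsewhere on $[0,\infty)$. For small $\varepsilon>0$ the coefficients of $a$ are nonnegative, so $|a(z)|\le a(|z|)\le m(|z|)$. Thus $a\in\mathcal A$, and (3.7) holds.

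*Second, suppose $R<\infty$ and $m(z)=z^k\ell(z)$, where $\ell(z)=K+K'z$ and $K,K'>0$.* Put $\varepsilon=KK'/(2R\,\ell(R)^2)$. For $|z|<R$ and $y=\operatorname{Im}z$ we have $y^2\le2R(|z|-\operatorname{Re}z)$. Hence

$$|\ell(z)|^2=\ell(|z|)^2-2KK'(|z|-\operatorname{Re}z)\le\ell(|z|)^2(1-2\varepsilon y^2)\le\ell(|z|)^2e^{-2\varepsilon y^2}.$$

Since $|e^{-\varepsilon(z-t)^2}|\le e^{\varepsilon y^2}$, the function $a(z)=m(z)e^{-\varepsilon(z-t)^2}$ belongs to $\mathcal A$. It satisfies (3.7).

*Third, suppose $R<\infty$ and $m(z)=Kz^k$.* Then $\mathcal A$ consists of the functions $Kz^kh(z/R)$ with $h\in\mathcal S$. By Lemma 3.1(b), $E(t)=L_t(m)$ if and only if $t\le\tau_kR$.

*Fourth, suppose that (ii) holds.* Cauchy's estimates on small and on large circles show that every $a\in\mathcal A$ has the form $a_kz^k+a_{k+1}z^{k+1}$, with $|a_k|\le K$ and $|a_{k+1}|\le K'$. Hence $E(t)=L_t(m)$. $\square$

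**Remark 3.4.** Complex scalars are essential. Let $2/5<t<1$, and consider the convex set of odd $C^1$ functions on $\mathbb R$ with $|F'(x)-1|\le|x|$. The quantity $F(t)-2tF'(t)$ equals $-t$ for $F(x)=x$. It comes arbitrarily close to $5t^2/2-t>0$ if $F'(x)$ follows $1+x$ almost up to $t$ and then drops to $1-t$. So it vanishes for some $F$ in the set, and Newton's method then alternates between $t$ and $-t$.

The optimality in Theorem 2.2 refers to the class of all complex Banach spaces. We do not claim it for a fixed space such as $\mathbb C$ or a Hilbert space. For $w_1<1+w_2$ we have shown only that $\sigma$ is optimal for strict decrease of the error.

We now turn to the two choices of majorants considered in [2].

**Case 1: (Lipschitz case)** Let $m(t)=K_0t$, $w_1=1$, and $w_2=0$. Theorem 3.3 gives

$$\sigma=\frac{2(1-\theta)}{(3-\theta)K_0}, \tag{3.8}$$

provided that this number is at most $\tau_1R$. Otherwise $\sigma$ is found from (2.1) with $E(t)=K_0R\,\lambda(t/R)$.

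The corresponding value in [2] is

$$\frac{2(1-\theta)}{2(1-\theta)K_0+(1+\theta)K},$$

where $K\ge K_0$ is the Lipschitz constant in (1.7). It is smaller than (3.8) whenever $K>K_0$. For Newton's method we obtain $2/(3K_0)$ in place of $2/(2K_0+K)$, as soon as $K_0R\ge2/(3\tau_1)=1.004\ldots$

**Case 2: (Smale–Wang case)** Let

$$f_0(t)=\frac t{1-\gamma_0t}-2t,\qquad m(t)=\frac1{(1-\gamma_0t)^2}-1,\qquad R=\frac1{\gamma_0}.$$

By Theorem 3.3, $\sigma<\rho$ for every $\beta$. We have no closed form for $E$, but we can enclose it within 3%:

$$0.375\,m(4t/3)\le E(t)\le0.386\,m(4t/3)\qquad(0<\gamma_0t\le0.28). \tag{3.9}$$

To prove this, scale so that $\gamma_0=1$, and put $s=4t/3$. The upper bound follows from (3.5) and Lemma 3.1(c).

For the lower bound, the function $W(r)=m(r)/r=(2-r)/(1-r)^2$ is convex and increasing. Since $s<0.38$,

$$W(s)-sW'(s)=\frac{2-6s+2s^2}{(1-s)^3}\ge0 .$$

So $a(z)=z\,[W(s)+W'(s)(z-s)]$ has nonnegative coefficients and lies below $m$ on $[0,1)$. Hence $a\in\mathcal A$, and $L_t(a)=tW(s)/2=\frac38m(s)$. This proves (3.9).

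By (3.9), $m(t)+E(t)<0.996$ at $\gamma_0t=0.215$, and $m(t)+E(t)>1.005$ at $\gamma_0t=0.218$. The optimal radius for Newton's method under the center condition alone therefore satisfies

$$0.215<\gamma_0\sigma<0.218<\frac{5-\sqrt{17}}4=\gamma_0\rho. \tag{3.10}$$

Estimate (3.9) also gives $\delta(t)<0.495$ at $\gamma_0t=0.173$. By (2.3), Newton's iterates satisfy

$$\|x_n-x^*\|\le2^{1-2^n}\|x_0-x^*\|\qquad\text{if}\quad\gamma_0\|x_0-x^*\|\le0.173 .$$

This is the conclusion of Smale's $\gamma$-theorem [3], whose constant is $(3-\sqrt7)/2=0.177\ldots$ Here it follows from a bound on the first derivative only.

**Example 3.5.** The function $F(x)=e^x-1$ of [2] satisfies $|F'(z)-1|\le(e-1)|z|$ on the complex unit disc. With the same constant $K_0=e-1$, Case 1 gives for Newton's method the radius $2/(3(e-1))=0.3879\ldots$, against $0.3249\ldots$ in [2].

The gain cannot always be recovered by choosing better functions $f_0$, $f$. On the unit ball of $\mathbb C^2$ with the maximum norm, let

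$$F(z_1,z_2)=\Big(z_1+\frac{z_1^2}2,\ z_2+\frac{z_2^3}3\Big).$$

Condition (1.6) holds with $m(t)=t$, and then $E(t)=t/2$ for $t\le\tau_1$. So $\sigma\ge\tau_1>0.663$ for Newton's method.

Now let $f_0$, $f$ be any pair satisfying (1.6) and (1.7) for this operator. Testing on the coordinate axes gives $f_0'(t)+1\ge t$ and $f'(t)-f'(s)\ge\int_s^t\max\{1,2u\}\,du$ for $s\le t$. Hence, for $t\ge1/2$,

$$f_0'(t)+1+L_t(f')\ge t+\frac{2t^2}3+\frac1{24t}.$$

The right side exceeds $1$ for $t\ge0.655$. Thus every such pair has $\rho_f\le0.655<\sigma$.
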